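# The Price of Weighted Model Averaging with Shared Randomness: Convex and Non-convex

Claude

*Autonomous unpublished manuscript*

## Abstract

In weighted distributed empirical risk minimization (ERM), each party trains alone and a server averages the models once. The parties may share randomness, such as an initial point or injected noise. We ask how accurate the average can be when this randomness is used in the best possible way.

Let the objective on $\mathbb R^p$ be $L$-smooth and satisfy the Polyak-Łojasiewicz (PL) condition with condition number $\kappa$. Let the initial gap be at most $LR^2/2$, and let all local gradients lie within $\zeta$ of the global one. For large $\kappa$ and a fixed number of parties, we show that the optimal excess risk at confidence $1-\beta$ is
$$\frac{\zeta^2}{L}\,\min\Big\{\frac{p}{\beta^2},\ \frac{L^2R^2}{\zeta^2}\Big\}^{1-\Theta(1/\kappa)}.$$
Gradient descent with shared rounding gives the upper bound. The lower bound holds for all local training procedures, whatever their running time. Under convexity the second factor is absent.

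## 1 Introduction

Organizations that hold sensitive data often want a joint model without pooling their records. Divide and conquer is the simplest way to get one: every party trains locally, and a single round of averaging follows. Kang, Liu and Wang (2019) combined this strategy with gradient perturbation. Their method, WD-DP, weights each model by the size of the data set behind it. They state the same excess risk bound for strongly convex objectives and for non-convex objectives satisfying the PL condition.

Their utility proofs follow a single trajectory of noisy gradient descent on the global objective. The algorithm instead returns an average of separate trajectories. When the local objectives are similar and convex, Jensen's inequality bridges the difference. The minimizers of a PL function can form a curved set, so an average of good models can be bad.

The parties in WD-DP also have a means of coordination. They receive the same random initial point, and the noise $z_t$ carries no party index. This suggests a question: *can parties with similar data use shared randomness to make averaging as accurate under the PL condition as it is under convexity?*

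We show that they cannot, and we determine the loss. Write
$$\Lambda=\min\{p/\beta^2,\ L^2R^2/\zeta^2\}.$$
Averaging multiplies the convex error by $\Lambda^{1-\Theta(1/\kappa)}$. In moderate dimension, an error of order $\zeta^2$ is attainable, but only with a factor almost linear in $p$. Once $p\ge L^2R^2/\zeta^2$, the error decays only like $\zeta^{\Theta(1/\kappa)}$, however the randomness is used. Table 1 gives a comparison.

**Table 1.** Excess risk bounds, with $L$, $\kappa$ and the number of parties fixed. Privacy noise is omitted in the last three rows.

| | Objective | Procedure analyzed | Bound |
|---|---|---|---|
| Kang et al. (2019) | PL | one global trajectory | $\tilde O(p/(n\epsilon)^2)$ |
| Spiridonoff et al. (2021) | PL, unique minimizer, $C^2$ near it | averaged SGD | asymptotically centralized |
| Theorem 1 | convex and PL | averaged gradient descent | $O(\zeta^2)$ |
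| Theorem 2 | PL | averaging with shared rounding | $O(\zeta^2\Lambda^{1-1/(\kappa+1)})$ |
| Theorem 3 | PL | **every** averaging scheme | $\Omega(\zeta^2\Lambda^{1-C_0/\kappa})$ |

Section 2 reviews earlier work. Section 3 gives the model and the algorithm, Section 4 the bounds, and Section 5 concludes. The lower bound is proved in Appendix A.

## 2 Related Work

### Distributed Setting

Zhang, Duchi and Wainwright (2013) analyzed one-shot averaging of convex empirical risk minimizers. Spiridonoff, Olshevsky and Paschalidis (2021) proved that one-shot averaging attains the centralized rate asymptotically under the PL condition. They assume a unique minimizer and twice differentiability near it. Our bounds are uniform over all smooth PL objectives, including those with many minimizers.

Impagliazzo et al. (2022) used shared random rounding to make two runs of an algorithm return identical outputs. Hopkins et al. (2024) related the dimension dependence of such exact agreement to isoperimetry. Our algorithm applies the rounding idea at decreasing scales, using the ball partition of Charikar et al. (1998). Lower bounds for exact agreement do not apply to our problem, because averaging does not require identical models.

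### Non-convex ERM

Karimi, Nutini and Schmidt (2016) developed the modern theory of the PL condition. Cortild and Ketels (2026) found the exact contraction rate of gradient descent, which we use. Charles and Papailiopoulos (2018) studied stability under the PL condition, with extra assumptions on the minimizers for uniform stability. Ahn et al. (2022) bounded the distance between two runs with inexact gradients for convex objectives. We know of no earlier lower bound for PL objectives that covers all algorithms with shared randomness and exhibits the dimension dependence above.

Our hard instance borrows three ideas. Geometrically decreasing scales appear in the oracle lower bound of Yue, Fang and Lin (2023). The minimizers form a snowflake embedding in the sense of Assouad (1983), built from random Fourier features (Rahimi and Recht 2007; Bartal, Recht and Schulman 2011). Combining a hidden symmetry with hypercontractivity is the idea behind the unique games instance of Khot and Vishnoi (2005). The main new step turns such an embedding into a smooth PL function whose condition number does not depend on the dimension.

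## 3 WD-SR: Weighted Distributed ERM with Shared Rounding

Norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Definition 1.** A function $f$ with minimum $f^*$ is $\mu$-PL if $\|\nabla f\|^2\ge2\mu(f-f^*)$ everywhere.

### Weighted Distributed ERM

Party $j\in\{1,\dots,m\}$ holds a data set $D_j$ of size $n_j$. Put $n=\sum_jn_j$ and $w_j=n_j/n$. Let $L_{D_j}$ be the mean of a loss $\ell(\theta,\cdot)$ over $D_j$, where $\theta\in\mathbb R^p$. The global objective is $L_D=\sum_jw_jL_{D_j}$, with minimum $L_D^*$.

An *instance* with parameters $(L,\kappa,R,\zeta)$, where $\kappa\ge2$, satisfies three conditions:

- $L_D$ is $L$-smooth and $(L/\kappa)$-PL.
- $L_D(0)-L_D^*\le LR^2/2$.
- $\|\nabla L_{D_j}(\theta)-\nabla L_D(\theta)\|\le\zeta$ for all $j$ and $\theta$.

We do not assume a globally Lipschitz loss. A globally Lipschitz PL function is constant, since otherwise $\sqrt{f-f^*}$ would grow at least linearly along unit-speed gradient ascent.

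**Definition 2.** An *averaging scheme* consists of a random seed and measurable maps $\theta^{(j)}=\mathcal A_j(D_j,\text{seed})$. The seed is common to all parties and independent of the data. The output is $\theta^{(c)}=\sum_jw_j\theta^{(j)}$, and the error is
$$\mathrm{Err}=\max\{L_D(\theta^{(c)}),L_D(\theta^{(1)}),\dots,L_D(\theta^{(m)})\}-L_D^*.$$

Private coins and privacy noise can be included in the seed. The local terms in $\mathrm{Err}$ express that each party submits a trained model. Without them, one party could send its model divided by its weight while the others send zero.

### Weighted Distributed ERM with Shared Rounding

Draw a Poisson process on $\mathbb R^p\times[0,\infty)$, reading the last coordinate as time. The *rounding of radius $s$* maps $x$ to the earliest point $\Pi(x)$ within distance $s$ of $x$. Two inputs are separated only if the earliest point in the union of their balls lies in the symmetric difference. With $V_p$ the volume of the unit ball, this gives
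$$\mathbb P[\Pi(x)\ne\Pi(y)]\le\frac{2V_{p-1}}{V_p}\frac{\|x-y\|}{s}\le\frac{\sqrt p\,\|x-y\|}{s}.\tag{1}$$

Fix $\beta\in(0,1/2]$ and a noise level $\sigma\ge0$. Put
$$q=1-\frac1\kappa,\qquad \nu=\frac{\zeta+\sigma\big(\sqrt p+\sqrt{2\ln(2m/\beta)}\big)}{L},\qquad R_t=\Big(1-\frac1{2\kappa}\Big)^tR.$$

**Algorithm 1: WD-SR$(T_1,T_2)$**

1. The parties share independent roundings $\Pi_t$ of radius $R_t/(2\kappa)$ for $t<T_1$. For $t\ge T_1$, $\Pi_t$ is the identity.
2. Party $j$ starts at $\theta_0^{(j)}=0$. For $t<T=T_1+T_2$, it computes
$$\theta^{(j)}_{t+1}=\Pi_t\Big(\theta_t^{(j)}-\tfrac1L\big(\nabla L_{D_j}(\theta_t^{(j)})+z_t^{(j)}\big)\Big),\qquad z_t^{(j)}\sim\mathcal N(0,\sigma^2I_p).$$
3. The server returns $\theta^{(c)}=\sum_jw_j\theta_T^{(j)}$.

The noise is independent across rounds and of the roundings. It may be common to the parties or independent between them. Taking $T_1=0$ gives the updates of WD-DP.

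**Differential Privacy.** Rounding is data-independent post-processing, so it leaves any round-by-round privacy accounting of a party's iterates unchanged. We make no further privacy claim. The lower bound applies to private and non-private schemes alike.

## 4 Theoretical Analysis over Convex and Non-convex Conditions

Let $S(\theta)=\theta-\nabla L_D(\theta)/L$ and $g=\sqrt{2(L_D-L_D^*)/L}$. By smoothness, $S$ is 2-Lipschitz and $g$ is 1-Lipschitz. Theorem 3.1 of Cortild and Ketels (2026), at step size $1/L$, states that every $L$-smooth $(L/\kappa)$-PL objective satisfies
$$g(S\theta)\le q\,g(\theta).\tag{2}$$
A local update has the form $\theta_{t+1}=\Pi_t(S\theta_t-e_t)$, where $\|e_t\|\le(\zeta+\|z_t\|)/L$. In particular, $\mathbb E\|e_t\|^2\le\nu^2$.

### Convex

The following standard argument gives the baseline.

**Theorem 1.** *If $L_D$ is also convex and $T_1=0$, then*
$$\mathbb E[L_D(\theta^{(c)})]-L_D^*\le\tfrac L2\,(q^TR+\kappa\nu)^2.$$
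*If $\sigma=0$, the same bound holds for $\mathrm{Err}$.*

*Proof.* By (2), $g(\theta_{t+1})\le qg(\theta_t)+\|e_t\|$. Minkowski's inequality gives the bound for every local model. Jensen's inequality transfers it to the average. ∎

### Non-convex

Put $\gamma=\ln(1/q)/\ln(2/q)$, so that $\gamma\ge1/(\kappa+1)$.

**Theorem 2.** *Suppose $0<\nu\le R$. Let $T_1$ be the largest $t\ge 0$ with $R_t\ge R_*:=8m\kappa^2\sqrt p\,\nu/\beta$, or $0$ if there is none. Let $T_2=\lceil\ln(R_{T_1}/\nu)/\ln(2/q)\rceil$. On every instance, with probability at least $1-\beta$,*
$$\mathrm{Err}\le\tfrac92L\nu^2\,\min\Big\{\frac{256m^2\kappa^4p}{\beta^2},\ \frac{R^2}{\nu^2}\Big\}^{1-\gamma}.$$

*Proof.* Define a reference trajectory by $x_0=0$ and $x_{t+1}=\Pi_t(Sx_t)$. By (2) and induction, $g(x_t)\le R_t$ for $t\le T_1$.

By (1), a given party first leaves this trajectory in round $t<T_1$ with probability at most $2\kappa\sqrt p\,\nu/R_t$. If $T_1>0$, the sum over rounds and parties is at most $4m\kappa^2\sqrt p\,\nu/R_{T_1}\le\beta/2$. So with probability at least $1-\beta/2$, all parties are at $x_{T_1}$ after $T_1$ rounds.

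The sum $\sum_{i<T_2}2^{-i-1}\|z^{(j)}_{T_1+i}\|$ is a 1-Lipschitz function of the noise, with mean at most $\sigma\sqrt p$. By Gaussian concentration, it is at most $L\nu-\zeta$ for all $j$, except with probability $\beta/2$.

Since $S$ is 2-Lipschitz, on both good events all local models lie within $2^{T_2}\nu$ of $x_T$. So does their average. At each of these points,
$$g\le q^{T_2}R_{T_1}+2^{T_2}\nu\le3R_{T_1}^{1-\gamma}\nu^\gamma.$$
Finally, $R_{T_1}\le\min\{R,2R_*\}$. ∎

For $\sigma=0$, this bound is $O(m^2\kappa^4)\,(\zeta^2/L)\,\Lambda^{1-\gamma}$. Our main result shows that no scheme improves on it, apart from the prefactor and the constant in the exponent.

**Theorem 3.** *There is an absolute constant $C_0$, and for each $\kappa\ge C_0$ a constant $A_\kappa$, with the following property. Suppose that*
$$\max_jw_j\le\tfrac23,\qquad \beta\le\tfrac12,\qquad\Lambda\ge A_\kappa,\qquad p\ge A_\kappa\ln^2\Lambda.$$
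*Then there is a loss $\ell$ such that every averaging scheme has an instance on which*
$$\mathbb P\Big[\mathrm{Err}>\frac{\zeta^2}{L}\,\Lambda^{1-C_0/\kappa}\Big]>\beta.$$
*The loss of each record is itself $L$-smooth and $(L/\kappa)$-PL. Gradient differences between records are uniformly bounded.*

The proof is in Appendix A. The minimizers of the loss are indexed by $v\in\mathbb R^d$ and oscillate at every scale. Two of them have a good average only if their indices nearly coincide. An accurate average therefore lets the parties recover a hidden shift of the index without communicating, and hypercontractivity forbids this.

**Remark 1.** Local gradient descent gives each party a model of excess risk $O(\kappa^2\zeta^2/L)$, as in the proof of Theorem 1. The factor $\Lambda^{1-C_0/\kappa}$ is thus caused by averaging.

**Remark 2.** For two parties of equal size, smoothness gives $L_D(\theta^{(c)})\le\max_jL_D(\theta^{(j)})+L\|\theta^{(1)}-\theta^{(2)}\|^2/8$. Theorem 3 therefore also bounds from below the distance between two sufficiently accurate runs of any solver, even when they use the same seed.

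## 5 Conclusion and Discussion

Under the PL condition, weighted averaging costs a factor $\Lambda^{1-\Theta(1/\kappa)}$ over the convex case, even with unlimited shared randomness and local computation. Shared rounding attains this rate. In high dimension, plain local gradient descent already does.

These are worst-case results, and our constant $C_0$ is large. We have not determined the sharp constant in the exponent or the best dependence on $m$. The effect of assuming a Lipschitz Hessian is also open.

## References

- Ahn, Jain, Ji, Kale, Netrapalli, Shamir. 2022. Reproducibility in optimization: Theoretical framework and limits. arXiv:2202.04598.
- Assouad. 1983. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*.
- Bartal, Recht, Schulman. 2011. Dimensionality reduction: Beyond the Johnson-Lindenstrauss bound. *SODA*.
- Charikar, Chekuri, Goel, Guha, Plotkin. 1998. Approximating a finite metric by a small number of tree metrics. *FOCS*.
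- Charles, Papailiopoulos. 2018. Stability and generalization of learning algorithms that converge to global optima. *ICML*.
- Cortild, Ketels. 2026. Exact worst-case rates for (proximal) gradient descent under a Polyak-Łojasiewicz inequality. arXiv:2612.26582.
- Hopkins, Impagliazzo, Kane, Liu, Ye. 2024. Replicability in high dimensional statistics. *FOCS*.
- Impagliazzo, Lei, Pitassi, Sorrell. 2022. Reproducibility in learning. *STOC*.
- Kang, Liu, Wang. 2019. Weighted distributed differential privacy ERM: Convex and non-convex. arXiv:1910.10308.
- Karimi, Nutini, Schmidt. 2016. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*.
- Khot, Vishnoi. 2005. The unique games conjecture, integrality gap for cut problems and embeddability of negative type metrics into $\ell_1$. *FOCS*.
- Rahimi, Recht. 2007. Random features for large-scale kernel machines. *NIPS*.
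- Spiridonoff, Olshevsky, Paschalidis. 2021. Communication-efficient SGD: From local SGD to one-shot averaging. arXiv:2106.04759.
- Weissler. 1980. Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *J. Funct. Anal.* 37.
- Yue, Fang, Lin. 2023. On the lower bound of minimizing Polyak-Łojasiewicz functions. arXiv:2212.13551.
- Zhang, Duchi, Wainwright. 2013. Communication-efficient algorithms for statistical optimization. *JMLR*.

## A. More Details and Proofs

Fix a sufficiently small absolute constant $\alpha>0$. Positive constants $c,C$ depend only on $\alpha$, while $c_\kappa,C_\kappa$ may also depend on $\kappa$. Constants in $O(\cdot)$ do not depend on $\alpha$.

The construction has integer parameters $d\ge20$ and $K\ge1$, and a real parameter $H\in(0,1/12]$. Level $i\in\{0,\dots,K\}$ has weight $\lambda_i=(1-H)^i$. We identify $\mathbb C^M$ with $\mathbb R^{2M}$ and write $\|v\|_{\mathbb T}=\operatorname{dist}(v,2\pi\mathbb Z^d)$.

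### A.1 Fourier Features

Let $h(v)=\prod_{k=1}^d\cos^8(v_k/2)$. The bounds $1-x^2/2\le\cos x\le e^{-x^2/2}$ on $[-\pi/2,\pi/2]$ give
$$\max\{0,\,1-2^i\|v\|^2\}\le h(v)^{2^i}\le e^{-2^i\|v\|_{\mathbb T}^2}.\tag{3}$$

**Lemma 1.** *For some $M\le Cd(K+\ln d)$, there are $\omega_{i,1},\dots,\omega_{i,M}\in\mathbb Z^d$ such that the unit vectors $e_i(v)=M^{-1/2}\big(e^{\sqrt{-1}\langle\omega_{i,k},v\rangle}\big)_{k\le M}$ have the following property. For all $i,v,v'$, the quantity $1-\langle e_i(v),e_i(v')\rangle$ is within a factor $1\pm\alpha^4$ of $1-h(v-v')^{2^i}$.*

*Proof.* Let each coordinate of $\omega$ be a sum of $8\cdot2^i$ independent uniform signs $\pm\frac12$. Then $\omega\in\mathbb Z^d$ and $\mathbb E\cos\langle\omega,v\rangle=h(v)^{2^i}$. For a unit vector $u$ and $0<r\le\pi\sqrt d$, put
$$Y(r,u)=\frac{1-\cos(r\langle\omega,u\rangle)}{\min\{1,2^ir^2\}}.$$
We have $0\le Y\le2+2^{-i}\langle\omega,u\rangle^2$, so $Y$ has bounded subexponential norm. By Bernstein's inequality, the mean of $M$ independent copies is within $\alpha^4/4$ of $\mathbb EY$, except with probability $2e^{-cM}$.

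Since $\|\omega\|\le4\cdot2^i\sqrt d$, the Lipschitz constant of $Y$ in $(r,u)$ is polynomial in $d2^K$. A union bound over the levels and a net of size $(d2^K)^{Cd}$ gives uniform error at most $\alpha^4/2$. By (3), $\mathbb EY\ge1-1/e$ when $ru\in[-\pi,\pi]^d$. Periodicity covers all other differences. ∎

An *atom* is a pair $a=(v,b)\in\mathbb R^d\times[0,1]$, consisting of a position and a blur. Define
$$\rho_i(a)=e^{-2^ib},\qquad\phi_i(a)=\rho_i(a)e_i(v),$$
$$D_i(a,a')=1-\langle\phi_i(a),\phi_i(a')\rangle,\qquad Q(a,a')=\|v-v'\|^2+b+b'.$$
By Lemma 1, $D_i$ is within a factor $1\pm\alpha^4$ of $1-(e^{-b-b'}h(v-v'))^{2^i}$, which is nondecreasing in $i$. So, whenever $\|v-v'\|\le\pi$ and $i'\ge i$,
$$(1-\alpha^4)(1-e^{-2^iQ})\le D_i\le(1+\alpha^4)\min\{1,2^iQ\},\qquad D_{i'}\ge(1-2\alpha^4)D_i.\tag{4}$$

### A.2 An Energy on Mixtures of Atoms

Let $W^2=400/(\alpha H)$, and embed the atoms by
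$$\Gamma(a)=\Big(Wv,\ \big(\sqrt{\lambda_i}\,\phi_i(a),\ \sqrt{\lambda_i}\,\rho_i(a)\big)_{i\le K}\Big).$$
For a probability measure $P$ on atoms with finite second moment, put
$$x(P)=\mathbb E\Gamma,\qquad\bar v=\mathbb Ev,\qquad y_i=\mathbb E\phi_i,\qquad u_i=1-\|y_i\|^2=\mathbb ED_i(a,a'),$$
where $a,a'$ are independent samples from $P$.

Let $\chi(0)=0$. Let $\chi'$ equal $1$ on $[0,\alpha]$, decrease linearly to $0$ on $[\alpha,2\alpha]$, and vanish afterwards. Define
$$\Phi_i=\chi(u_i)+\big[\chi(u_i)-\alpha+\alpha^3\mathbb E\rho_i\big]_+,$$
$$V=W^2\,\mathbb E\big(\|v-\bar v\|^2+b\big),\qquad\Psi(P)=V+\sum_i\lambda_i\Phi_i.$$
Note that $\chi(u_i)\le\Phi_i\le\min\{2u_i,3\alpha\}$. The energy rewards further concentration at levels where $P$ is nearly concentrated. At finer levels it rewards blurring.

**Lemma 2.** *Let $P$ be finitely supported. Either $\Psi(P)\le C\lambda_K/H$, or there are atoms $a\in\operatorname{supp}P$ and $a^\circ$ such that moving mass from $a$ to $a^\circ$ decreases $\Psi$ at an initial rate $\mathcal G>0$ with*
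$$\|\Gamma(a^\circ)-\Gamma(a)\|^2\le C\mathcal G,\qquad H\Psi(P)\le C\mathcal G.$$

*Proof.* Write $a=(v,b)$, $a^\circ=(v^\circ,b^\circ)$, $\rho_i=\rho_i(a)$, $\rho_i^\circ=\rho_i(a^\circ)$ and $d_i=\phi_i(a^\circ)-\phi_i(a)$. The right derivatives along the move are
$$\dot V=W^2\big(\|v^\circ-\bar v\|^2+b^\circ-\|v-\bar v\|^2-b\big),$$
$$\dot\Phi_i=-2(1+s_i)\chi'(u_i)\langle d_i,y_i\rangle+s_i\alpha^3(\rho_i^\circ-\rho_i).\tag{5}$$
Here $s_i\in\{0,1\}$, and $s_i=1$ if $u_i>\alpha$. Let $\Delta$ be the maximum of $Q$ over pairs from the support, including equal pairs.

*Step 1: wide measures.* Suppose $\Delta>\alpha/2$. Take $a^\circ=(\bar v,0)$, and let $a$ maximize $Q_*=Q(a,a^\circ)$ over the support. Then $Q_*\ge\Delta/4$, so $-\dot V=W^2Q_*\ge50/H$. Since $|\dot\Phi_i|\le9$ and $\sum_i\lambda_i\le1/H$, we get $\mathcal G\ge W^2Q_*/2$. Both $\Psi$ and $\|\Gamma(a^\circ)-\Gamma(a)\|^2$ are at most $W^2Q_*+5/H$, which proves the claim in this case.

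From now on $\Delta\le\alpha/2$. Let $k$ be the largest level with $2^k\Delta\le\alpha/2$. By (4), $u_i\le2^{i+1}\Delta$, so $u_i\le\alpha2^{i-k}$ for $i\le k$. Also $V\le W^22^{-k}$. Summing geometric series on both sides of $k$ gives
$$\Psi\le C\lambda_k/H.\tag{6}$$
If $k=K$, we are done. Otherwise $2^k\Delta>\alpha/4$.

*Step 2: a center.* Let $I$ be the largest level with $u_I<2\alpha$. We find $v^\circ$ in the convex hull of the support positions such that, for all $i\le I$,
$$\|v^\circ-\bar v\|^2=O(\sqrt\alpha)\,\Delta,\qquad\|y_i-e_i(v^\circ)\|^2=O(\sqrt\alpha)\min\{1,2^i\Delta\}.\tag{7}$$
Write $o=(v^\circ,0)$. For any $v^\circ$ in that hull, $Q(\cdot,o)\le\Delta$ on the support, and
$$\|y_i-e_i(v^\circ)\|^2=2\,\mathbb ED_i(\cdot,o)-u_i.$$

If $2^I\Delta\le\sqrt\alpha$, take $v^\circ=\bar v$. By (4), $D_i=2^iQ\,(1+O(\sqrt\alpha))$ for all pairs involved. The leading terms cancel, because $2\,\mathbb EQ(\cdot,o)$ equals the mean of $Q$ over independent pairs. This gives (7).

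Otherwise $2^I\Delta>\sqrt\alpha$. Since $\mathbb E\langle\phi_I,y_I\rangle>1-2\alpha$, some support position $v^\circ$ has $\langle e_I(v^\circ),y_I\rangle>1-2\alpha$. By (4), $\mathbb E\min\{1,2^IQ(\cdot,o)\}\le4\alpha$. For $0\le x\le\Delta$, the ratio $\min\{1,2^ix\}/\min\{1,2^i\Delta\}$ is nondecreasing in $i$. Hence
$$\mathbb E\min\{1,2^iQ(\cdot,o)\}\le4\sqrt\alpha\,\min\{1,2^i\Delta\}\qquad(i\le I).$$
With (4), this gives the second part of (7). The case $i=0$ and Jensen's inequality give the first.

*Step 3: the move.* Let $J$ be the largest level such that $\chi'(u_i)\ge8\alpha^3$ for all $i\le J$. Then $k\le J\le I$. Let $a$ maximize $Q_*=Q(a,o)$ over the support, so that $\Delta/4\le Q_*\le\Delta$. Set
$$b^\circ=\tfrac14\min\{Q_*,2^{-J}\},\qquad\vartheta_i=\min\{1,2^iQ_*\}.$$
By (4), $\|d_i\|^2\le2D_i(a,a^\circ)\le4\vartheta_i$. Also $\|d_i\|\le\rho_i+\rho_i^\circ$. By (7), there is $\eta=O(\alpha^{1/4})$, which we take to be at least $\alpha^4$, such that
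$$\|v^\circ-\bar v\|\le\eta\sqrt{Q_*},\qquad\|y_i-e_i(v^\circ)\|\le\eta\sqrt{\vartheta_i}\quad(i\le I).$$
In particular,
$$\dot V=W^2\big(b^\circ-Q_*-2\langle v-v^\circ,v^\circ-\bar v\rangle\big)\le-W^2Q_*/2.$$

For $i\le J$, we have $\langle d_i,e_i(v^\circ)\rangle=D_i(a,o)-(1-\rho_i^\circ)\ge(0.6-0.25)\vartheta_i$. Hence $\langle d_i,y_i\rangle\ge\vartheta_i/4$. Since $\rho_i^\circ-\rho_i\le\vartheta_i$, equation (5) gives
$$-\dot\Phi_i\ge\chi'(u_i)\,\vartheta_i/4\qquad(i\le J).\tag{8}$$

For $i>J$, the last part of (4) gives $u_i\ge(1-2\alpha^4)u_{J+1}\ge2\alpha-9\alpha^4$. So $s_i=1$ and $\chi'(u_i)\le9\alpha^3$. By Lemma 1 and (3),
$$\langle\phi_i(a),e_i(v^\circ)\rangle\le e^{-2^iQ_*}+\alpha^4\rho_i\le\rho_i^\circ+\alpha^4\rho_i.$$
Thus $\langle d_i,y_i\rangle\ge-2\eta(\rho_i+\rho_i^\circ)$ if $i\le I$. If $i>I$, then $\chi'(u_i)=0$. In both cases, (5) gives
$$-\dot\Phi_i\ge\alpha^3(\rho_i/2-2\rho_i^\circ)\qquad(i>J).\tag{9}$$

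*Step 4: summation.* If $J<K$, then $\alpha<u_{J+1}\le16\cdot2^JQ_*$. Hence $2^Jb^\circ\ge\alpha/64$, and
$$\sum_{i>J}\rho_i^\circ\le\sum_{i>J}\frac1{2^ib^\circ}\le\frac{64}\alpha.$$
After weighting by $\lambda_i$, the negative terms in (9) total at most $128\alpha^2\lambda_k$. Level $k$ contributes at least $\alpha\lambda_k/64$ through (8), because $\chi'(u_k)=1$ and $\vartheta_k\ge\alpha/16$. For small $\alpha$, half of this contribution absorbs the negative terms. Therefore
$$\mathcal G\ge c\Big(W^2Q_*+\sum_{i\le J}\lambda_i\vartheta_i+\sum_{i>J}\lambda_i\rho_i+\lambda_k\Big).$$
By the two bounds on $\|d_i\|$,
$$\|\Gamma(a^\circ)-\Gamma(a)\|^2\le W^2Q_*+2\sum_i\lambda_i\|d_i\|^2\le C\mathcal G.$$
By (6), $H\Psi\le C\mathcal G$. ∎

### A.3 A Family of Smooth PL Losses

**Smoothing.** Write $x=(x_0,x')$, where $x_0\in\mathbb R^d$ and $x'$ collects the level blocks. We have $V=W^2\mathbb E(\|v\|^2+b)-\|x_0(P)\|^2$.

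The map $y\mapsto\chi(1-\|y\|^2)$ has curvature at least $-C$ on the unit ball. Positive parts preserve this bound, and so does the rescaling $\lambda_i\Phi_i(\cdot/\sqrt{\lambda_i})$. The levels use disjoint coordinates. So $\Psi(P)+\frac{L_0}4\|x(P)\|^2$ is convex in $P$, for an absolute constant $L_0\ge1$. Define the Moreau envelope
$$F(x)=\min_P\ \Psi(P)+\tfrac{L_0}2\|x-x(P)\|^2.$$
The minimum is attained, since sublevel sets have bounded second moments and the objective is weakly lower semicontinuous on such sets. The objective depends on finitely many expectations. By Carathéodory's theorem, some minimizer $P_x$ is finitely supported.

The function $\frac{L_0}2\|x\|^2-F(x)$ is the conjugate of an $(L_0/2)$-strongly convex function, evaluated at $L_0x$. It is therefore convex and $2L_0$-smooth. Hence $F$ is $L_0$-smooth, with $\nabla F(x)=L_0(x-x(P_x))$. Moreover, $F\ge0$ and $F(\Gamma(v,0))=0$.

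Apply Lemma 2 to $P_x$. In its second alternative, optimality gives $\mathcal G\le\|\nabla F\|\,\|\Gamma(a^\circ)-\Gamma(a)\|$, so $\mathcal G\le C\|\nabla F\|^2$. Since $F=\Psi(P_x)+\|\nabla F\|^2/(2L_0)$, in either alternative
$$F\le\frac{C_1}H\big(\|\nabla F\|^2+\lambda_K\big)\tag{10}$$
for an absolute constant $C_1$.

**Making the function radial at infinity.** Let $B=\sqrt{2/H}$, so that $\|x'(P)\|\le B$ for every $P$. This bound, and the choice of the single atom $(x_0/W,0)$, give
$$\tfrac{L_0}2(\|x'\|-B)_+^2\le F\le\tfrac{L_0}2(\|x'\|+B)^2.$$
Put $F_0=F-\frac{L_0}2\|x'\|^2$. For $\|x'\|\ge B$,
$$|F_0|\le2L_0B\|x'\|,\qquad\|\nabla_{x'}F_0\|\le L_0B,\qquad\|\nabla F_0\|\le3L_0\|x'\|.$$
Fix a smooth $Z:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, equals $0$ on $[2,\infty)$, and has $|Z'|\le2$. Set
$$\tilde F=\tfrac{L_0}2\|x'\|^2+Z\big(\|x'\|/(20B)\big)F_0.$$
By the product rule, $\tilde F$ is $L_1$-smooth for an absolute constant $L_1$. Where $\|x'\|\ge20B$, it lies between $0.4L_0\|x'\|^2$ and $0.6L_0\|x'\|^2$, and its radial derivative in $x'$ is at least $\frac34L_0\|x'\|$. So (10) also holds for $\tilde F$, after enlarging $C_1$.

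**Truncation.** Let $r^2=2C_1\lambda_K/H$ and $\mu_1=H/(4C_1)$. By (10),
$$\tilde F\ge r^2\quad\Longrightarrow\quad\|\nabla\tilde F\|^2\ge2\mu_1\tilde F\ge\lambda_K.\tag{11}$$
Define $f=(\sqrt{\tilde F}-r)_+^2$. Its gradient is $(1-r/\sqrt{\tilde F})_+\nabla\tilde F$, so $f$ is $\mu_1$-PL by (11). Where $f>0$, its Hessian is almost everywhere a convex combination of $\nabla^2\tilde F$ and $\nabla\tilde F\nabla\tilde F^\top/(2\tilde F)$. Both have norm at most $L_1$, so $f$ is $L_1$-smooth.

**Phases.** A record is a vector $\psi\in(\mathbb R/2\pi\mathbb Z)^{(K+1)M}$. Let $U_\psi$ rotate each complex feature coordinate by the corresponding angle and fix all other coordinates. Put $f_\psi=f\circ U_\psi^{-1}$ and $\tilde F_\psi=\tilde F\circ U_\psi^{-1}$. Let $\Omega$ be the matrix with rows $\omega_{i,k}$.

**Lemma 3.** *Let $\psi'=\psi+\Omega\tau+\xi$. Then $\|\nabla f_\psi-\nabla f_{\psi'}\|\le C(\|\tau\|+\|\xi\|_\infty)/\sqrt H$ everywhere. If this bound is less than $\sqrt{\lambda_K}$ and $w\in[\frac13,\frac23]$, then $wf_\psi+(1-w)f_{\psi'}$ has minimum $0$ and is $(\mu_1/3)$-PL.*

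*Proof.* Translating all positions by $\tau$ preserves $\Psi$, and $\Gamma(v+\tau,b)=U_{\Omega\tau}\Gamma(v,b)+(W\tau,0)$. Hence
$$f_{\psi+\Omega\tau}(x)=f_\psi\big(x+(W\tau,0)\big).$$
This translation changes the gradient by at most $L_1W\|\tau\|$.

The rotation $U_\xi$ has no effect where $\|x'\|\ge40B$. Elsewhere $\|\nabla f\|\le CB$ and $\|U_\xi-\mathrm{Id}\|\le\|\xi\|_\infty$, so the gradient changes by at most $CB\|\xi\|_\infty$. The same bounds hold for $\tilde F$.

Now suppose the bound is less than $\sqrt{\lambda_K}$. At a zero of $\tilde F_\psi$, we have $\|\nabla\tilde F_{\psi'}\|^2<\lambda_K$. By (11), both $f_\psi$ and $f_{\psi'}$ vanish there.

Where both losses are positive, $\nabla\tilde F_\psi$ and $\nabla\tilde F_{\psi'}$ are each longer than their difference, again by (11). Thus $\langle\nabla f_\psi,\nabla f_{\psi'}\rangle\ge0$ everywhere. The squared gradient of the mixture is therefore at least $2\mu_1\big(w^2f_\psi+(1-w)^2f_{\psi'}\big)$. ∎

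For a level $l$, let $X_l(x)\in\mathbb C^M$ be the feature block of $x$ at that level, divided by $\sqrt{\lambda_l}$. We also write $U_\psi$ for its restriction to this block.

**Lemma 4.** *There is an absolute constant $c_0>0$ such that, if $r^2\le c_0\lambda_l$ and $f_\psi(x)\le3c_0\lambda_l$, then $\|X_l(x)-U_\psi e_l(v)\|\le10^{-5}$ for some $v$.*

*Proof.* We may take $\psi=0$. The hypotheses give $\tilde F(x)\le8c_0\lambda_l$. For small $c_0$, this forces $\|x'\|<20B$, so $\tilde F(x)=F(x)$. The measure $P_x$ then has $u_l\le8c_0$ and $\|X_l(x)-y_l\|^2\le16c_0$. Some support position satisfies $\langle e_l(v),y_l\rangle\ge1-u_l$, so $\|y_l-e_l(v)\|^2\le2u_l$. ∎

### A.4 A Hidden Shift Cannot Be Recovered

We use hypercontractivity of the heat semigroup on the circle (Weissler 1980), which tensorizes. Its two-set form is as follows. Let $\psi$ be uniform on a torus $(\mathbb R/2\pi\mathbb Z)^k$, and let $\xi\sim\mathcal N(0,2sI)$ be independent of it. For sets of normalized measures $|A|$ and $|A'|$,
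$$\mathbb P[\psi\in A,\ \psi+\xi\in A']\le(|A||A'|)^{1/(1+e^{-s})}.\tag{12}$$

**Lemma 5.** *Let $\psi$ be uniform, let $\xi\sim\mathcal N(0,\frac{40}dI)$, and let $\varsigma$ be uniform on $\{0,1\}^d$, all independent. Put $\tau=2\pi\varsigma/d$. For any measurable maps $\mathsf a,\mathsf b$ into $(\mathbb Z/d\mathbb Z)^d$,*
$$\mathbb P\big[\mathsf a(\psi)-\mathsf b(\psi+\Omega\tau+\xi)=\varsigma\big]\le2^{-9}.$$

*Proof.* Put $\vartheta=\tanh(10/d)\ge9/d$. The exponent in (12) is then $(1+\vartheta)/2$. Fix $\varsigma$, and let $p_z=\mathbb P[\mathsf a(\psi)=z+\varsigma]\,\mathbb P[\mathsf b(\psi)=z]$. Translation by $\Omega\tau$ preserves measure. By (12), Hölder's inequality and the Cauchy-Schwarz inequality, the conditional probability is at most
$$\sum_zp_z^{(1+\vartheta)/2}\le\Big(\sum_zp_z\Big)^{\vartheta}\Big(\sum_z\sqrt{p_z}\Big)^{1-\vartheta}\le\Big(\sum_zp_z\Big)^\vartheta.$$
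The mean of $\sum_zp_z$ over $\varsigma$ is at most $2^{-d}$. Jensen's inequality gives the bound $2^{-d\vartheta}$. ∎

### A.5 Proof of Theorem 3

**Parameters.** Set $H=12C_1L_1/\kappa$, so that $L_1/(\mu_1/3)=\kappa$. Take $C_0=144C_1L_1$. Then $H\le1/12$ and $7H\le C_0/\kappa$. With $p'=\min\{p,\Lambda\}$, choose
$$d=\lfloor c_\kappa p'/\ln^2\Lambda\rfloor,\qquad N=\max\big\{1,\lfloor\tfrac12\sqrt{\Lambda/p'}\rfloor\big\},\qquad l=\lceil3\log_2\Lambda\rceil.$$
Let $K\ge l$ be the least integer with $r^2\le c_0\lambda_l$. Then $K\le l+C_\kappa$. Since $1-H\ge2^{-2H}$, we have $\lambda_l\ge\lambda_K\ge c_\kappa\Lambda^{-6H}$.

The construction has dimension $d+(K+1)(2M+1)\le C_\kappa d\ln^2\Lambda$. This is at most $p'$ if the constant in $d$ is small. The loss ignores any remaining coordinates. For large $A_\kappa$,
$$d\ge20,\qquad N\le\frac1{2\beta},\qquad\frac{c_\kappa\Lambda}{\ln^2\Lambda}\le N^2d\le\Lambda,\qquad2^l\ge N^2d^3.$$

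**Instances.** Since $\max_jw_j\le2/3$, the parties split into an even group and an odd group, each of weight in $[\frac13,\frac23]$. Draw $\psi,\tau,\xi$ as in Lemma 5, independently of the seed, and put
$$\psi_i=\psi+\frac iN(\Omega\tau+\xi),\qquad0\le i\le N.$$
In instance $i<N$, the group with the parity of $i$ holds only copies of the record $\psi_i$. The other group holds only copies of $\psi_{i+1}$. For now, the loss is $\ell(\theta,\psi)=f_\psi(\theta)$.

Call $\xi$ *good* if $\|\xi\|_\infty\le C\sqrt{\ln\Lambda/d}$. For a suitable $C$, this has probability at least $0.99$. Also $\|\tau\|\le2\pi/\sqrt d$. For good $\xi$, the bound of Lemma 3 for consecutive records is at most
$$\zeta_0=C_\kappa\Lambda^{-1/2}\ln^{3/2}\Lambda.$$
For large $A_\kappa$, we have $\zeta_0<\sqrt{\lambda_K}$ and $\|\xi\|_\infty/N\le0.1$. By Lemma 3, each global objective is then $L_1$-smooth and $(L_1/\kappa)$-PL, with minimum $0$.

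Say that an instance *succeeds* if $\mathrm{Err}\le c_0\lambda_l$.

**Success forces agreement.** Take the weighted mean of $X_l(\theta^{(j)})$ within the group holding $\psi_i$. Measurably choose $v_i\in(\mathbb R/2\pi\mathbb Z)^d$ so that $U_{\psi_i}e_l(v_i)$ is nearest to this mean. The label $v_i$ depends only on $\psi_i$ and the seed.

Suppose that $\xi$ is good and instance $i$ succeeds. Lemma 4 applies to every local model and to the average. Hence
$$\sum_jw_j\|X_l(\theta^{(j)})-X_l(\theta^{(c)})\|^2\le(1+10^{-5})^2-(1-10^{-5})^2=4\cdot10^{-5}.$$
Each group has weight at least $1/3$. Its mean is therefore within $0.011$ of $X_l(\theta^{(c)})$, and within $0.011$ of the block of one of its members. By Lemma 4 and the choice of the labels,
$$\|U_{\psi_i}e_l(v_i)-U_{\psi_{i+1}}e_l(v_{i+1})\|\le0.05.$$
Now $U_{\psi_{i+1}}e_l(v)=U_{\psi_i}U_{\xi/N}\,e_l(v+\tau/N)$. So $\|e_l(v_i)-e_l(v_{i+1}+\tau/N)\|\le0.15$. Lemma 1 and (3) give
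$$\|v_i-v_{i+1}-\tau/N\|_{\mathbb T}\le2^{-l/2}.$$
If all $N$ instances succeed, summing yields $\|v_0-v_N-\tau\|_{\mathbb T}\le d^{-3/2}$.

**Agreement is unlikely.** Partition the torus of labels into cubes of side $2\pi/d$, with an independent uniform shift. Let $\mathsf a$ and $\mathsf b$ be the indices of the cubes containing $v_0$ and $v_N$.

If $\xi$ is good and all instances succeed, the error above has $\ell_1$ norm at most $1/d$. Then $\mathsf a-\mathsf b=\varsigma$ with probability at least $1-1/(2\pi)$ over the shift. Lemma 5 applies for each fixed seed and shift. It follows that
$$\mathbb P[\xi\text{ is good and all instances succeed}]<0.01.$$
With probability at least $0.98$, therefore, $\xi$ is good and some instance fails. By averaging, there is a fixed instance, with good $\xi$, that fails with probability at least $0.98/N>\beta$ over the seed.

**Rescaling.** Replace the loss by $\ell(\theta,\psi)=(L/L_1)s^2f_\psi(\theta/s)$, where $s=L_1\zeta/(L\zeta_0)$. Averaging commutes with this change of variables. The smoothness becomes $L$, the condition number remains $\kappa$, and local gradients lie within $\zeta$ of the global one.

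The initial gap is at most $C_\kappa Ls^2$. Since $\zeta/L\le R/\sqrt\Lambda$, this is at most $C_\kappa LR^2/\ln^3\Lambda\le LR^2/2$. The failure threshold becomes
$$\frac L{L_1}s^2c_0\lambda_l\ge c_\kappa\frac{\zeta^2}L\,\frac{\Lambda^{1-6H}}{\ln^3\Lambda}\ge\frac{\zeta^2}L\,\Lambda^{1-C_0/\kappa}$$
for large $A_\kappa$. Finally, Lemma 3 with $\tau=0$ and $\|\xi\|_\infty\le\pi$ bounds the gradient difference between any two records. ∎
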